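# A Short Proof of the Uluru Error Bounds for Fast Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit *Uluru*, the two stage subsampling estimator of Dhillon, Lu, Foster and Ungar for least squares with $n\gg p$. Their main result is that, above a sampling threshold, its error is $O(\sigma\sqrt{p/n})$ up to logarithms. We give a short, self-contained proof for both fixed designs with Randomized Hadamard preconditioning and sub-Gaussian random designs. Given the design, the error is Gaussian, and the cost of subsampling is governed by one matrix: the covariance of the sampled rows minus that of the unsampled rows. In the fixed design, swapping one pair of rows gives a quadratic inequality for the moments of this matrix. The proof quotes no concentration or perturbation theorem, and it removes the $\ln n$ factors from the original fixed design bound.

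## 1 Introduction

Ordinary least squares (OLS) with $n$ observations and $p$ covariates costs $O(np^2)$ operations, mostly spent on the covariance matrix. Fitting a subsample is cheaper but less accurate. Dhillon, Lu, Foster and Ungar [1] showed that one cheap correction step, computed from the remaining observations, recovers the lost accuracy. They called the estimator *Uluru*. Its error bound is their main result, stated for fixed designs in [1, Theorem 3] and for sub-Gaussian designs in [1, Theorem 6].

Their proof uses eight lemmas and four corollaries. These rest on the matrix Chernoff bound for sampling without replacement, Ledoux's convex concentration inequality, a tail bound for matrix Gaussian series, a perturbation theorem for inverses, and sub-Gaussian covariance estimates [2, 3, 4].

Two observations shorten the argument:

1. **One variance formula handles the noise.** Given the design, the whole error of Uluru is a centered Gaussian vector with an explicit variance. A scalar Gaussian integral then covers both stages and both settings.

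2. **One swap handles the sampling.** The formula involves the difference $\Delta$ of the sampled and unsampled covariances. Exchanging a sampled row with an unsampled one changes $\Delta$, on average, by a multiple of $\Delta$. The method of exchangeable pairs [5] therefore applies directly to the matrix we need. In the fixed design, the same estimate also shows that the sampled covariance is well conditioned.

Sections 2 and 3 describe the model and the estimator. Section 4 states the bounds and derives those of [1] from them, and Section 5 discusses earlier work. The Supplementary Material contains the complete proofs.

## 2 Notation and Preliminaries

The model is
$$\mathbf Y=\mathbf Xw_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $\mathbf X$ is $n\times p$ and $\epsilon$ is independent of all other randomness. The subsample is a uniformly random set $S\subset\{1,\dots,n\}$ of size $m=nr$, with $0<r<1$, drawn independently of everything else. Its complement $T$ has size $k=n(1-r)$. In [1], $m$ and $k$ are called $n_{\rm subs}$ and $n_{\rm rem}$.

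We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Throughout, $0<\delta<1$ and
$$L=\ln\frac{2p}{\delta},\qquad \kappa=\frac1m+\frac1k,\qquad \phi(x)=\max(\sqrt x,\,x).$$
The function $\phi$ is increasing. It satisfies $c\phi(x)\le\phi(cx)$ for $0\le c\le1$, and $c\phi(x)\le\phi(c^2x)$ for $c\ge1$.

### 2.1 Design Matrix and Preconditioning

The estimator is run on a pair $(\mathbf Z,y)$ that depends on the setting.

- **Fixed design:** $\mathbf X^\top\mathbf X=nI$ and $(\mathbf Z,y)=(\mathbf{HDX},\mathbf{HDY})$. The normalized Walsh–Hadamard matrix $\mathbf H$ is orthogonal with entries $\pm n^{-1/2}$. The matrix $\mathbf D$ is diagonal with independent uniform signs.
- **Random design:** the rows of $\mathbf X$ are i.i.d. with second moment matrix $I$, and $(\mathbf Z,y)=(\mathbf X,\mathbf Y)$.

In both cases $y=\mathbf Zw_0+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I_n)$ is independent of $(\mathbf Z,S)$. Writing $z_i^\top$ for the rows of $\mathbf Z$, put
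$$A=\frac1m\sum_{i\in S}z_iz_i^\top,\qquad B=\frac1k\sum_{j\in T}z_jz_j^\top,\qquad \Delta=A-B.$$

As in [1], whitening loses no generality. If the design has second moment matrix $\Sigma$, replace $(\mathbf X,w_0)$ by $(\mathbf X\Sigma^{-1/2},\Sigma^{1/2}w_0)$. This multiplies the estimator below by $\Sigma^{1/2}$ and preserves its prediction error.

## 3 The Uluru algorithm

Subscripts $S$ and $T$ select rows. The first stage is OLS on the subsample, called Full Subsampling (FS) in [1]. The second regresses the remaining residuals, using $A$ in place of $B$.

> **Input:** $\mathbf Z,\ y,\ S$
>
> $\widehat w_{FS}=A^{-1}\mathbf Z_S^\top y_S/m$
>
> $\widehat w_{Uluru}=\widehat w_{FS}+A^{-1}\mathbf Z_T^\top(y_T-\mathbf Z_T\widehat w_{FS})/k$
>
> **Output:** $\widehat w_{Uluru}$

**Algorithm 1:** Uluru [1], in both settings.

Substituting $y=\mathbf Zw_0+\eta$ and using $I-A^{-1}B=A^{-1}\Delta$ gives
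$$\widehat w_{Uluru}-w_0=A^{-1}\Delta A^{-1}\,\frac{\mathbf Z_S^\top\eta_S}{m}+A^{-1}\,\frac{\mathbf Z_T^\top\eta_T}{k}.\tag{1}$$

## 4 Theory

In both theorems, a singular $A$ counts as a failure. No lower bound on $k$ is needed.

### 4.1 Fixed Design Setting

**Theorem 1.** *In the fixed design, suppose $m\ge1600\,pL$. With failure probability at most $\delta+ne^{-p}$,*
$$\|w_0-\widehat w_{Uluru}\|\le20\,\sigma\sqrt{\ln\frac4\delta}\left(\frac{20\,p\sqrt L}{m}+\sqrt{\frac pk}\right).\tag{2}$$

**Remark 1.** Theorem 3 of [1] allows failure probability $5\delta+5ne^{-p}$ and bounds the error by
$$\sigma\sqrt{\ln(m+1/\delta)\frac pm}\left(C_1\sqrt{\frac{pL}m}+C_2\sqrt{\frac{pL}k}\right)+C_3\sigma\sqrt{\ln(k+1/\delta)\frac pk}.$$
For every $N\ge1$ we have $4/\delta\le(N+1/\delta)^2$. So (2) implies this bound, with $C_1=400\sqrt2$, $C_2=0$ and $C_3=20\sqrt2$.

### 4.2 Sub-gaussian Random Design Setting

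#### 4.2.1 Definitions

**Definition 1** ([4]). *A random vector $z$ has sub-Gaussian norm at most $K$ if $(\mathbb E|v^\top z|^s)^{1/s}\le K\sqrt s$ for every unit vector $v$ and every $s\ge1$.*

#### 4.2.2 Sub-gaussian Bounds

**Theorem 2.** *There is an absolute constant $C$ with the following property. In the random design, suppose the rows have sub-Gaussian norm at most $K$ and $m\ge CK^4p$. With failure probability at most $\delta/2+e^{-p}$,*
$$\|w_0-\widehat w_{Uluru}\|\le C\sigma\sqrt{\ln\frac4\delta}\left(K^3\frac pm+K\sqrt{\frac pk}\right).\tag{3}$$

**Remark 2.** Put $\ell=\ln(2(2p+2)/\delta)$. Theorem 6 of [1] allows failure probability $\delta$ and, with $K$ absorbed in the constants, bounds the error by
$$C_1\sigma\sqrt{\frac{p\ell}m}\left(C_2\sqrt{\frac pm}+C_3\sqrt{\frac pk}\right)+C_4\sigma\sqrt{\frac{p\ell}k}.$$
It is proved there under the assumption $\ln(2/\delta)<p$, which gives $\delta/2+e^{-p}<\delta$. Since $\ln(4/\delta)\le\ell$, Theorem 2 implies it.

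### 4.3 Discussion

In the fixed design, the second term of (2) dominates up to a constant when $\sqrt{pL/n}\le r\le1/2$. The same holds for (3) when $\sqrt{p/n}\le r\le1/2$. The error is then $O(\sigma\sqrt{p\ln(4/\delta)/n})$ regardless of $r$, which is the central conclusion of [1].

The theorems of [1] are displayed without side conditions, but the conditions used above appear in its supplement. There, Corollary 2 needs $m\gtrsim pL$ through Lemma 1 and Remark 3, while Lemma 7 assumes $m\gg p$ and $\ln(2/\delta)<p$. The statements fail without such conditions:

- If $m<p$, the estimator is undefined.
- For some fixed designs with $n=p^2$, the matrix $A$ is singular with high probability unless $m\gtrsim p\ln p$ [2, Section 3.3].
- Take standard Gaussian rows and $k=1$, and let $m\to\infty$. By (1), the first coordinate of the error converges in law to $\sigma gg'$, with $g,g'$ independent standard normals. The bound in Remark 2 converges to $\sigma t$, where $t=C_4\sqrt{p\ell}$. For large $t$ we have $\mathbb P(|gg'|>t)\ge\mathbb P(|g|>\sqrt t)^2\ge e^{-2t}$. This exceeds $\delta$ once $\ln(1/\delta)$ is a large enough multiple of $p$.

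### 4.4 Proof complexity

Table 1 lists what each proof requires.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Noise | Matrix Gaussian series (fixed design) or coordinatewise Bernstein bounds (random design), for each stage | $\mathbb Ee^{g^2/4}=\sqrt2$, once for both designs |
| Inverse covariance | Perturbation theorem and expansion of $A^{-1}B$ around $I$ | $A\succeq I/2$ |
| Hadamard row norms | Ledoux's inequality, through [2] | The same Gaussian integral |
| Row sampling | Matrix Chernoff for $A$ and for $B$, resting on Lieb's concavity theorem and the comparison in [6] | One swap, applied to $\Delta$ |
| Sub-Gaussian covariance | Quoted from [4] | The usual net argument, written out |

Table 1: Ingredients of the two proofs.

## 5 Related Work

The closest work is [1], and we know of no other proof of its Uluru bounds. Identity (1) rearranges the decomposition with which its proofs begin. That paper then bounds the pieces separately, whereas we compute the variance of the sum. Conditioning on the sketch to compute a risk is standard; see Raskutti and Mahoney [7].

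The swap argument uses Stein's method of exchangeable pairs. Chatterjee [8] developed it for concentration, and Mackey, Jordan, Chen, Farrell and Tropp [5] extended it to matrices. Equations (8) and (9) below are special cases of their Lemmas 2.4 and 3.4. They also obtain polynomial moment bounds, and they treat sampling without replacement through general combinatorial sums. Our Lemma 2 specializes their method, and we do not claim it as a new concentration inequality. The contribution is that this single estimate for $\Delta$ supplies both spectral facts Uluru needs, and that it can be proved in a few lines without the general theory.

Bounding a covariance deviation in terms of itself goes back to Rudelson [9]. Oliveira [10] gave an elementary proof of Rudelson's key inequality using the Golden–Thompson inequality. The Gaussian averaging we use for row norms appears in Hsu, Kakade and Zhang [11]. Lemma 3 and its proof are standard [4, Theorem 5.39], so in the random design the simplification comes from Lemma 1.

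## 6 Conclusion

Both Uluru bounds follow from one conditional variance formula and three properties of the split. A swap verifies these properties for a preconditioned fixed design, and a net verifies them for a sub-Gaussian design.

---

# Supplementary Material

We first bound the error for a given split of the rows. We then check, in each setting, that the split is likely to have the required properties.

## 1 Properties of the Uluru Error

**Lemma 1.** *Fix $\mathbf Z$ and $S$. Suppose that, for some $\tau\ge p$ and $0<d\le m/4$,*
$$A\succeq\tfrac12I,\qquad \operatorname{tr}(A+B)\le\tau,\qquad \|\Delta\|\le\phi(d\kappa).\tag{4}$$
*Then, with failure probability at most $\delta/2$ over the noise,*
$$\|\widehat w_{Uluru}-w_0\|^2\le32\,\sigma^2\tau\ln\frac4\delta\left(\frac d{m^2}+\frac1k\right).\tag{5}$$

*Proof.* We first show that $\operatorname{tr}\Delta^2\le\tau d\kappa$. If $d\kappa\le1$, this follows from $\operatorname{tr}\Delta^2\le p\|\Delta\|^2$. Otherwise it follows from $\operatorname{tr}\Delta^2=\operatorname{tr}\Delta A-\operatorname{tr}\Delta B\le\|\Delta\|\operatorname{tr}(A+B)$.

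By (1), the error $\xi=\widehat w_{Uluru}-w_0$ is a sum of two independent centered Gaussian vectors. The vectors $\mathbf Z_S^\top\eta_S/m$ and $\mathbf Z_T^\top\eta_T/k$ have covariances $\sigma^2A/m$ and $\sigma^2B/k$. Therefore
$$\begin{aligned}V:=\mathbb E\|\xi\|^2&=\sigma^2\left(\frac{\|A^{-1}\Delta A^{-1/2}\|_F^2}{m}+\frac{\operatorname{tr}A^{-2}B}{k}\right)\\&\le\sigma^2\left(\frac{8\tau d\kappa}m+\frac{4\tau}k\right)\le8\sigma^2\tau\left(\frac d{m^2}+\frac1k\right),\end{aligned}\tag{6}$$
where we used $\|A^{-1}\|\le2$ and then $d/m\le1/4$.

We may assume $V>0$. In an eigenbasis of the covariance of $\xi$, the ratio $\|\xi\|^2/V$ is a convex combination of squared standard normals. Convexity gives $\mathbb Ee^{\|\xi\|^2/(4V)}\le\mathbb Ee^{g^2/4}=\sqrt2$, where $g\sim\mathcal N(0,1)$. By Markov's inequality, $\|\xi\|^2>4V\ln(4/\delta)$ has probability at most $\sqrt2\,\delta/4\le\delta/2$. $\square$

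## 2 Proof for the Fixed Design Setting

Here $\sum_iz_iz_i^\top=nI$, that is, $rA+(1-r)B=I$. Hence $\Delta$ determines both covariances:
$$A=I+(1-r)\Delta,\qquad B=I-r\Delta.\tag{7}$$

**Lemma 2.** *Fix vectors $z_1,\dots,z_n$ with $\sum_iz_iz_i^\top=nI$ and $\|z_i\|^2\le\rho$. With failure probability at most $\delta/2$ over $S$,*
$$\|\Delta\|\le\phi(9e^2\rho L\kappa).$$

*Proof.* Let $q$ be the least even integer with $q\ge L$. Since $L\ge\ln2>2/3$, we have $2\le q\le3L$.

Given $S$, choose $i\in S$ and $j\in T$ uniformly and independently, and put $G=z_iz_i^\top-z_jz_j^\top$. Let $S'$ be $S$ with $i$ replaced by $j$, and let $\Delta'$ be the resulting difference of covariances. Then
$$\mathbb E[G\mid S]=\Delta,\qquad \Delta-\Delta'=\kappa G.$$
The map $(S,i,j)\mapsto(S',j,i)$ is an involution on equally likely triples. It exchanges $\Delta$ with $\Delta'$ and negates $G$. Consequently
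$$\mathbb E\operatorname{tr}\Delta^q=\mathbb E\operatorname{tr}G\Delta^{q-1}=\tfrac12\,\mathbb E\operatorname{tr}G\big(\Delta^{q-1}-\Delta'^{\,q-1}\big).\tag{8}$$

The average of the convex function $t^{q-2}$ over an interval is at most its average at the endpoints. So for all real $\alpha,\beta$,
$$(\alpha-\beta)(\alpha^{q-1}-\beta^{q-1})\le\tfrac{q-1}2(\alpha-\beta)^2(\alpha^{q-2}+\beta^{q-2}).$$
Let $(\alpha,u)$ and $(\beta,v)$ run over orthonormal eigenbases of $\Delta$ and $\Delta'$, with their eigenvalues. Multiply by $(u^\top v)^2$ and sum. Since $(\alpha-\beta)u^\top v=\kappa\,u^\top Gv$, dividing by $\kappa$ gives
$$\operatorname{tr}G\big(\Delta^{q-1}-\Delta'^{\,q-1}\big)\le\tfrac{(q-1)\kappa}2\operatorname{tr}G^2\big(\Delta^{q-2}+\Delta'^{\,q-2}\big).\tag{9}$$
The two terms on the right have equal expectations, by the same involution.

Symmetric matrices satisfy $(P-Q)^2\preceq2P^2+2Q^2$. Thus $G^2\preceq2\rho(z_iz_i^\top+z_jz_j^\top)$, and by (7),
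$$\mathbb E[G^2\mid S]\preceq2\rho(A+B)=2\rho\big(2I+(1-2r)\Delta\big).$$
Since $\Delta^{q-2}\succeq0$, combining this with (8) and (9) yields
$$\mathbb E\operatorname{tr}\Delta^q\le q\rho\kappa\;\mathbb E\operatorname{tr}\big(2\Delta^{q-2}+(1-2r)\Delta^{q-1}\big).\tag{10}$$

Let $\lambda$ be a uniformly chosen eigenvalue of $\Delta$, and put $\mu=(\mathbb E\lambda^q)^{1/q}$. We may assume $\mu>0$. Jensen's inequality gives $\mathbb E|\lambda|^s\le\mu^s$ for $0\le s\le q$. Dividing (10) by $p\mu^{q-2}$ therefore gives
$$\mu^2\le q\rho\kappa(2+\mu)\le9\rho L\kappa\max(1,\mu).$$
Hence $\mu\le\phi(9\rho L\kappa)$, and so $e\mu\le\phi(9e^2\rho L\kappa)$. Finally, Markov's inequality gives
$$\mathbb P(\|\Delta\|>e\mu)\le\frac{\mathbb E\operatorname{tr}\Delta^q}{(e\mu)^q}=pe^{-q}\le\frac\delta2.\qquad\square$$

### 2.1 Proof of Theorem 1

Let $x_j^\top$ be the rows of $\mathbf X$, so that $z_i=\sum_jH_{ij}D_{jj}x_j$. For every $u\in\mathbb R^p$, the inequality $\cosh t\le e^{t^2/2}$ gives
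$$\mathbb Ee^{u^\top z_i}=\prod_j\cosh\frac{u^\top x_j}{\sqrt n}\le e^{\|u\|^2/2}.$$
Set $u=g/\sqrt2$ with an independent $g\sim\mathcal N(0,I_p)$, and average over $g$. This gives $\mathbb Ee^{\|z_i\|^2/4}\le\mathbb Ee^{\|g\|^2/4}=2^{p/2}$. Hence
$$\mathbb P\big(\max_i\|z_i\|^2>6p\big)\le n\,2^{p/2}e^{-3p/2}\le ne^{-p}.$$

Fix any $\mathbf D$ for which all $\|z_i\|^2\le6p$. Take $\tau=12p$ and $d=400pL\le m/4$. Then $\operatorname{tr}(A+B)\le\tau$. Since $54e^2<400$, Lemma 2 with $\rho=6p$ gives $\|\Delta\|\le\phi(d\kappa)$, with failure probability at most $\delta/2$. On that event, (7) and $(1-r)\kappa=1/m$ give
$$\|A-I\|\le(1-r)\phi(d\kappa)\le\phi(d/m)\le\tfrac12.$$
So (4) holds. Lemma 1 now gives (2), because $32\cdot12\le20^2$. The failure probabilities add to at most $ne^{-p}+\delta/2+\delta/2$. $\square$

## 3 Subgaussian Random Design Setting

Put $b=2eK^2$. Definition 1 with $s=2$ gives $2K^2\ge1$, so $b\ge1$.

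**Lemma 3.** *Let $M$ be the average of $zz^\top$ over $N$ independent rows. With failure probability at most $e^{-p}/2$,*
$$\|M-I\|\le4b\,\phi(10p/N)\qquad\text{and}\qquad\operatorname{tr}M\le41bp.$$

*Proof.* Fix a unit vector $v$ and put $W=(v^\top z)^2$. Then $\mathbb EW=1$ and $\mathbb EW^j\le(2K^2j)^j\le b^jj!$. For $|s|\le1/(2b)$ it follows that
$$\mathbb Ee^{sW}\le1+s+\sum_{j\ge2}(b|s|)^j\le e^{s+2b^2s^2}.$$
Put $x=10p/N$, $t=2b\phi(x)$ and $s=\min(\sqrt x,1)/(2b)$. Then $st=x$ and $2b^2s^2\le x/2$. Independence and Markov's inequality, applied with $\pm s$, give
$$\mathbb P\big(|v^\top(M-I)v|>t\big)\le2e^{N(2b^2s^2-st)}\le2e^{-5p}.$$

Take a maximal $1/4$-separated subset of the unit sphere. It has at most $9^p$ points, since the open balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$. Choose a unit vector $u$ with $|u^\top(M-I)u|=\|M-I\|$. Some point $v$ of the set is within $1/4$ of $u$, and then $|v^\top(M-I)v|\ge\|M-I\|/2$. A union bound gives $\|M-I\|\le2t$, with failure probability at most $2\cdot9^pe^{-5p}\le e^{-p}/2$.

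On this event, since $M$ has rank at most $\min(p,N)$,
$$\operatorname{tr}M\le\min(p,N)\big(1+40b\max(1,p/N)\big)\le41bp.\qquad\square$$

### 3.1 Proof of Theorem 2

Take $\tau=82bp$ and $d=640b^2p$. For $C$ large enough, the hypothesis $m\ge CK^4p$ gives $d\le m/4$. Condition on $S$ and apply Lemma 3 to $A$ and to $B$. With failure probability at most $e^{-p}$, we have $\operatorname{tr}(A+B)\le\tau$ and
$$\|\Delta\|\le8b\,\phi(10p\kappa)\le\phi(d\kappa),\qquad\|A-I\|\le4b\,\phi(10p/m)\le\phi(d/m)\le\tfrac12.$$
So (4) holds. Substituting $\tau$ and $d$ into (5) gives (3), with total failure probability at most $e^{-p}+\delta/2$. $\square$
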